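# How Much Expressivity Can Graph Pooling Add? Tight Bounds in the Weisfeiler-Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling can make a graph neural network more expressive, but an upper bound on this gain has remained open once the pooled graph has edges. We settle the question for deterministic, permutation-invariant pooling. Suppose that the select and reduce steps of each layer are bounded by the $k$-dimensional Weisfeiler-Leman test ($k$-WL), and that supernodes are connected in one of the two standard ways. We prove that the whole network is bounded by $O(k\log n)$-WL on graphs with $n$ nodes. The bound is independent of depth and allows soft, overlapping clusters of any size. It is tight, already for edge-based pooling. We also determine the effect of changing edges between layers. With a fixed number $r$ of rewiring steps and $k\ge3$, the tight bound is $\Theta(k\log^{r+1}n)$, and inserting self-loops suffices to attain it. With $O(\log n)$ such insertions, pooling separates graphs that require WL dimension $\Omega(n)$. On these graphs, standard pooling needs exponentially many supernodes.

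## 1 Introduction

Message-passing neural networks (MPNNs) are at most as expressive as the Weisfeiler-Leman (WL) test (Morris et al., 2019; Xu et al., 2019). Stronger graph neural networks (GNNs) are commonly measured against the hierarchy of $k$-WL tests. An upper bound in this hierarchy is valuable because it transfers the known limitations of $k$-WL to the architecture (Cai et al., 1992; Geerts & Reutter, 2022).

Hierarchical pooling is harder to place, since each layer computes the graph on which the next one runs. Bianchi & Lachi (2023) gave conditions under which pooling preserves expressivity. Lachi et al. (2025) showed that it can increase expressivity, even when it only merges adjacent nodes. Further gains have been obtained from invariants of contracted graphs (Limbeck et al., 2026) and from processing clusters as subgraphs (Sbicego et al., 2026). Lachi et al. also observed an upper bound when the pooled graph has no edges. They posed the case of a nontrivial connect function as an open question and noted that they could give no general bound in the WL hierarchy.

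The difficulty is depth. Even if every cluster has two nodes, a supernode in layer $L$ can depend on $2^L$ input nodes. A layer-by-layer simulation therefore becomes vacuous after $\log n$ layers.

In this work, we show that depth can be eliminated from the bound. What matters is the *overlap* $\rho$, the largest number of supernodes in one layer to which an input node contributes, and how often the edges are rewired. Table 1 summarizes the results.

Table 1: WL dimension that bounds networks of arbitrary depth whose layers are $k$-bounded (Definition 2.3) and do not increase the number of nodes.

| Setting | WL dimension | Upper bound | Lower bound |
|---|---|---|---|
| Standard connect, disjoint clusters | at most $k+2$ | Thm. 3.1 | |
| Standard connect, overlap $\rho$ | $\Theta(k\log 2\rho)$ | Thm. 3.1 | Thm. 5.2 |
| Standard connect, any clusters | $\Theta(k\log n)$ | Thm. 3.1 | Thm. 5.2 |
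| $r$ rewirings ($r$ fixed, $k\ge3$) | $\Theta(k\log^{r+1}n)$ | Thm. 4.2 | Thm. 5.5 |
| $O(\log n)$ self-loop insertions ($k=3$) | $\Theta(n)$ | trivial | Thm. 5.5 |

The closest earlier results come from finite model theory. Dawar et al. (2008) showed that Choiceless Polynomial Time separates the graphs of Cai et al. (1992) by building nested parity objects, and that it cannot do so with bounded nesting. Grohe et al. (2021) recast that logic as a WL algorithm that creates and contracts nodes. Our parity clusters, and the cost of one logarithmic factor per level of nesting, have their precedent in the work of Dawar et al.

Their limitation proof describes sets by small supports under the automorphism group, so it needs highly symmetric inputs. Our bound must hold for all graphs and for a select function given only as a black box. We replace supports by *recursive teaching sets* from learning theory (Zilles et al., 2011; Doliwa et al., 2014). The main step shows that WL can recover such descriptions afresh after every layer, so their length never accumulates.

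## 2 Preliminaries

We write $\{\!\{\cdot\}\!\}$ for multisets and $[\cdot]$ for truth values. Logarithms are to base two. A graph $\mathcal G=(V,A,H)$ has node features $h_v$ and a weight matrix $A\in\mathbb K^{V\times V}$, where $\mathbb K$ is either $\mathbb R$ or the Boolean semiring. Loops are allowed. A graph may carry several weight matrices, in which case everything said about $A$ applies to each.

### 2.1 Expressivity of GNNs

We describe the WL hierarchy through aggregation terms, in the spirit of Geerts & Reutter (2022).

**Definition 2.1** (Terms). For node variables $x,y$, the expressions $h_x$, $A_{xy}$ and $[x=y]$ are terms. Any function of finitely many terms is a term. If $y$ is free in a term $\tau$, then $\{\!\{\tau:y\in V\}\!\}$ is a term in which $y$ is bound. The **width** of a term is the largest number of free variables of a subterm. We write $\mathcal G\equiv_m\mathcal G'$ if every closed term of width at most $m$ has the same value on both graphs.

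Sums and quantifiers over nodes are functions of multisets, so they may be used in terms. The relation $\equiv_m$ is equivalence in $m$-variable counting logic. For $m\geq2$ it coincides with $m$-WL equivalence, and it holds exactly when Duplicator wins the bijective $m$-pebble game (Cai et al., 1992; Hella, 1996). We use the numbering common for GNNs, in which 2-WL has the power of the ordinary WL test.

### 2.2 Pooling in GNNs

We follow the select-reduce-connect description of Grattarola et al. (2022).

**Definition 2.2** (Linear network). A **layer** assigns to each graph a set $V^P$ of supernodes, a matrix $S\in\mathbb K^{V\times V^P}$ (`SEL`), and features $h^P_j$ for $j\in V^P$ (`RED`). The pooled graph has weights
$$A^P=S^\top AS\qquad(\texttt{CON}).\tag{1}$$
A **linear network** is a finite sequence of layers over one semiring.

Only `CON` is linear here. The matrix $S$ and the features may depend on the graph in any way. Over $\mathbb R$, Equation (1) is the coarsening of Ying et al. (2018). Over the Boolean semiring, $S$ records which contributions are nonzero, and (1) is the function M-`CON` of Lachi et al. (2025). A message-passing layer is the case $S=I$.

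An unrestricted `SEL` could solve graph isomorphism, so any upper bound must refer to the power of a single layer. We measure that power with `CON` switched off.

**Definition 2.3** ($k$-bounded layer). Let $c$ be a labelling of $V$ that the layer does not see, and let $(\mathcal G,c)$ be $\mathcal G$ with $c$ appended to its features. The **report** of the layer is
$$R(\mathcal G,c)=\big\{\!\!\big\{\big(h^P_j,\ \{\!\{(c(v),S_{vj}):v\in V\}\!\}\big):j\in V^P\big\}\!\!\big\}.$$
For $k\ge2$, the layer is **$k$-bounded** if $(\mathcal G,c)\equiv_k(\mathcal G',c')$ implies $R(\mathcal G,c)=R(\mathcal G',c')$.

The report contains the new features and whatever an injective reduce function learns about the labels in each cluster. It contains no edges and no intersections between clusters. A $k$-bounded layer is also $K$-bounded for every $K\ge k$.

A network of $k$-bounded layers **separates** two graphs if its two output graphs are not $\equiv_k$-equivalent. This allows any readout bounded by $k$-WL.

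**Proposition 2.4.** *Let the supernodes of a layer be indexed by pairs $(a,\bar u)$, with $a$ from a finite set and $\bar u\in V^q$. Suppose that terms in $\bar u$ of width at most $k$, possibly depending on $|V|$, give whether $(a,\bar u)$ is an index, the feature of its supernode, and the number $d$ of indices of that supernode. The layer is $k$-bounded in each of the following cases:*

1. *$q<k$, and $S_{v,(a,\bar u)}$ is a term in $(\bar u,v)$ of width at most $k$.*
2. *$q\le k$, only the nodes in $\bar u$ contribute, and their contributions are terms in $\bar u$ of width at most $k$.*

*Proof.* The entry of the report belonging to $(a,\bar u)$ is a term of width at most $k$. In the first case, it is obtained by aggregating over $v$. In the second, it is a function of the given terms, the labels and equalities of the $u_i$, and $\{\!\{c(v):v\in V\}\!\}$. Counting each index with weight $1/d$ expresses the report as a closed term. □

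Later we use four kinds of selection.

- **Singleton selection** retains the nodes that satisfy a term of width $k$. It is $k$-bounded.
- **Edge selection** makes a supernode of every edge whose endpoint features satisfy a given condition. It is 2-bounded.
- **Component selection** takes the connected components of a symmetric relation of width $k\ge3$. It is $k$-bounded, since reachability needs three variables and a component is indexed by its members.
- **Transversal selection** takes, for a list of distinct features, every set consisting of one node with each feature. Its report depends only on $\{\!\{(h_v,c(v)):v\in V\}\!\}$, so it is 2-bounded.

Several $k$-bounded selections performed side by side form a $k$-bounded layer, because their reports add.

## 3 Pooling Adds at Most a Logarithmic Factor

Let a linear network produce graphs $\mathcal G=\mathcal G_0,\dots,\mathcal G_L$, with node sets $V_\ell$ and selection matrices $S_\ell$. Put $P_0=I$ and $P_{\ell+1}=P_\ell S_\ell$. The column $p_j\in\mathbb K^V$ of $P_\ell$ is the **footprint** of $j\in V_\ell$. By (1),
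$$(A_\ell)_{ij}=\sum_{u,v\in V}p_i(u)\,A_{uv}\,p_j(v).\tag{2}$$
The **overlap** of the network on $\mathcal G$ is the largest number of nonzero entries in a row of any $P_\ell$. It is at most $\max_\ell|V_\ell|$, and it equals one if all layers use disjoint clusters.

**Theorem 3.1.** *Consider a linear network of any depth with $k$-bounded layers and overlap at most $\rho$ on $\mathcal G$ and $\mathcal G'$. Let*
$$t=\lfloor\log\rho\rfloor+1,\qquad m=(k+1)t+1.$$
*If $\mathcal G\equiv_m\mathcal G'$, then $\mathcal G_L\equiv_k\mathcal G'_L$.*

We prepare the proof with three lemmas. The first is the standard halving argument for teaching sets, with one extra step to use the overlap.

**Lemma 3.2** (Isolation). *Let $F\subseteq\mathbb K^V$ be a nonempty finite set such that each coordinate is nonzero in at most $\rho$ members. Then some member is determined within $F$ by its values on at most $t$ coordinates.*

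*Proof.* This is clear if $F=\{0\}$. Otherwise, fix a coordinate and a nonzero value occurring there, and keep the at most $\rho$ members with that value. While two or more members remain, choose a coordinate on which they are not all equal and keep those with its rarest value. Each such step at least halves their number and leaves at least one member. Hence there are at most $\lfloor\log\rho\rfloor$ such steps. □

Fix the two input graphs, which we may assume to be nonempty. Call a function of a graph and a tuple of its nodes **definable** if a single term of width at most $m$ computes it on both input graphs. Definable functions are closed under aggregation and renaming of variables. Any function of definable functions is definable, provided that together they have at most $m$ free variables. Only finitely many features and footprint values occur in the two computations, so we may distinguish cases over them. Note that $m\ge2t+2$.

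The **profile** of a supernode $j$ is the pair $(h_j,p_j)$. Let $\Pi_\ell$ be the multiset of profiles in layer $\ell$. For a multiset $\Pi$ of profiles and $\bar y\in V^{t+1}$, define the **marginal**
$$\Pi[\bar y]=\{\!\{(h,p(\bar y)):(h,p)\in\Pi\}\!\},\qquad p(\bar y)=(p(y_0),\dots,p(y_t)).$$
A marginal shows only $t+1$ coordinates of each footprint. The next lemma recovers entire supernodes from the marginals without increasing the width.

**Lemma 3.3** (Naming). *Suppose that $\bar y\mapsto\Pi_\ell[\bar y]$ is definable. Then there are a finite set $\Lambda$ and, for each of the two graphs, a surjective partial map $\nu:\Lambda\times V^t\to V_\ell$ with the following property. For all $a,a'\in\Lambda$, the functions*
$$h_{\nu(a,\bar z)},\qquad p_{\nu(a,\bar z)}(w),\qquad[\nu(a,\bar z)=\nu(a',\bar z')]$$
*are definable, where they take a special value if $\nu$ is undefined.*

*Proof.* We remove profiles in stages. Start with $\Pi^1=\Pi_\ell$, and suppose that $\Pi^i[\bar y]$ is definable.

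For a feature $h$, a pattern $\alpha\in\mathbb K^t$ and $\bar z\in V^t$, call $(h,\alpha,\bar z)$ a *name at stage $i$* if $\Pi^i$ contains exactly one distinct profile $(h,p)$ with $p(\bar z)=\alpha$. This holds if and only if, for every $w\in V$, the marginal $\Pi^i[\bar z,w]$ has entries beginning with $(h,\alpha)$ and they all have the same last value. That value is then $p(w)$, and the number of these entries is the multiplicity $\mu$ of the profile. Thus being a name, $p(w)$ and $\mu$ are definable.

Two names denote the same profile exactly when their features agree and their footprints agree at every $w$. This test uses $2t+1$ variables. Summing over the second name shows that the number $d$ of stage-$i$ names of the profile is definable.

Let $\Pi^{i+1}$ result from removing all copies of all profiles named at stage $i$. The multiplicity of $(h,\beta)$ in $\Pi^{i+1}[\bar y]$ is its multiplicity in $\Pi^i[\bar y]$ minus
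$$\sum_{\alpha}\ \sum_{\bar z:\ (h,\alpha,\bar z)\text{ is a name}}\frac{\mu}{d}\,[p(\bar y)=\beta],$$
where $p,\mu,d$ belong to the name in question. The summand has the $2t+1$ variables $\bar z,\bar y$, so $\Pi^{i+1}[\bar y]$ is definable.

If $\Pi^i$ is nonempty, apply Lemma 3.2 to its distinct footprints with one fixed feature, and pad the resulting coordinates to length $t$. This gives a name. Hence every profile in either graph is named after finitely many stages.

Number the supernodes sharing a profile arbitrarily by $1,\dots,\mu$. Let $\Lambda$ consist of the finitely many relevant tuples $(i,h,\alpha,q)$. If $(h,\alpha,\bar z)$ is a name at stage $i$ and $q\le\mu$, let $\nu((i,h,\alpha,q),\bar z)$ be the $q$-th supernode with that profile. This map is surjective, and features and footprints are definable. Two of its values coincide exactly when the profiles and the numbers $q$ coincide, which is also definable. □

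For $\bar y\in V^{t+1}$, label each $j\in V_\ell$ by $c_{\bar y}(j)=p_j(\bar y)$.

**Lemma 3.4** (Simulation). *Suppose that $\Pi_\ell[\bar y]$ is definable. For every closed term $\tau$ of width at most $k$, the value of $\tau$ on $(\mathcal G_\ell,c_{\bar y})$ is a definable function of $\bar y$.*

*Proof.* Take $\nu$ from Lemma 3.3. We show by induction that, for each subterm $\sigma(x_1,\dots,x_b)$ and all $a_1,\dots,a_b\in\Lambda$, the value
$$\sigma\big(\nu(a_1,\bar z_1),\dots,\nu(a_b,\bar z_b)\big)$$
is a definable function of $\bar z_1,\dots,\bar z_b,\bar y$. These are at most $kt+t+1=m$ variables.

Equalities, features and labels are definable by Lemma 3.3. Weights are definable by (2), using $2t+2$ variables. Applying a function preserves the claim.

For an aggregation over $x$, let $D(a,\bar z)$ be the number of preimages of $\nu(a,\bar z)$. It is definable by summing the equality test. The multiplicity of a value $\beta$ in $\{\!\{\sigma:x\in V_\ell\}\!\}$ is
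$$\sum_{a\in\Lambda}\ \sum_{\bar z:\ \nu(a,\bar z)\text{ defined}}\frac{[\sigma(\dots,\nu(a,\bar z))=\beta]}{D(a,\bar z)}.$$
The summand uses only the variables already needed for $\sigma$, and only finitely many values $\beta$ occur. Hence the multiset is definable. □

*Proof of Theorem 3.1.* We show by induction that $\Pi_\ell[\bar y]$ is definable. For $\ell=0$, it is the term $\{\!\{(h_v,[v=y_0],\dots,[v=y_t]):v\in V\}\!\}$ of width $t+2$.

Assume the claim for $\ell$. The two inputs and all choices of $\bar y$ give finitely many labelled graphs $(\mathcal G_\ell,c_{\bar y})$. Choose finitely many closed terms of width at most $k$ that tell apart any two of them that are not $\equiv_k$-equivalent. Since the next layer is $k$-bounded, its report $R(\mathcal G_\ell,c_{\bar y})$ is a function of the values of these terms. By Lemma 3.4, the report is definable.

Every $j\in V_{\ell+1}$ satisfies
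$$p_j(\bar y)=\sum_{i\in V_\ell}c_{\bar y}(i)\,(S_\ell)_{ij}.$$
Thus $\Pi_{\ell+1}[\bar y]$ is a function of the report, which completes the induction.

Finally, let $\tau$ be a closed term of width at most $k$ that ignores the labels. By Lemma 3.4, its value on $\mathcal G_L$ is definable. This value does not depend on $\bar y$, so aggregating over $\bar y$ expresses it as a closed term of width at most $m$ on the input. It therefore agrees on $\mathcal G_L$ and $\mathcal G'_L$. □

In particular, an MPNN interleaved with edge selection that never increases the number of nodes is bounded by $(3\lfloor\log n\rfloor+4)$-WL at every depth.

## 4 Each Rewiring Adds at Most One More Factor

The proof above uses `CON` only through Equation (2). Adding loops or thresholding weights between layers destroys that identity. We now bound the effect of such steps.

**Definition 4.1** (Rewiring). A **rewiring of width $k$** replaces the weight matrices by matrices whose entries are given by terms $\tau(x,y)$ of width at most $k$. It may also change the semiring.

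**Theorem 4.2.** *Consider a network with any number of $k$-bounded layers and $r$ rewirings of width $k$. Suppose that all graphs in its computations on $\mathcal G$ and $\mathcal G'$ have at most $s\ge2$ nodes. If $\mathcal G\equiv_m\mathcal G'$ for*
$$m=(k+3)(\lfloor\log s\rfloor+1)^{r+1},$$
*then the network does not separate them.*

*Proof.* Put $t=\lfloor\log s\rfloor+1\ge2$, $K_0=k$ and $K_{i+1}=(K_i+1)t+1$. The rewirings cut the network into $r+1$ linear networks of overlap at most $s$. Their layers are $K_i$-bounded for every $i$. By Theorem 3.1, each of these networks sends $\equiv_{K_{i+1}}$-equivalent inputs to $\equiv_{K_i}$-equivalent outputs.

A rewiring preserves $\equiv_K$ for $K\ge k$, because its terms can be substituted for the atoms $A_{xy}$. Hence $\equiv_{K_{r+1}}$-equivalent inputs are not separated. Since $t\ge2$, we have $K_{i+1}+3\le t(K_i+3)$, and so $K_{r+1}\le m$. □

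This also covers general connect functions. The *incidence graph* of a layer has node set $V\sqcup V^P$, features that also mark the side, and the two matrices $A$ and $S$. We say that `CON` has width $k$ if the new weights are given by a term of width at most $k$ on this graph.

**Corollary 4.3.** *Suppose that a network of $k$-bounded layers never increases the number of nodes. If $r$ layers use arbitrary connect functions of width $k$ and the others use (1), then the network is bounded by WL of dimension $(k+3)(\lfloor\log n\rfloor+2)^{2r+1}$.*

*Proof.* We emulate each exceptional layer with two rewirings. The first adds the identity as a second weight matrix. We then pool with $[\,I\mid S\,]$, which is $k$-bounded. The two pooled matrices contain $A$ and $S$ as blocks, so the second rewiring can evaluate `CON`. A singleton selection discards the old nodes. Apply Theorem 4.2 with $s=2n$. □

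## 5 The Bounds Are Attained

### 5.1 Hard Pairs of Graphs

By Marcus et al. (2015), every cubic bipartite graph has a 2-lift whose new eigenvalues have absolute value at most $2\sqrt2$. Starting from $B_0=K_{3,3}$, we obtain simple connected cubic graphs $B_i$ with $6\cdot2^i$ vertices and second eigenvalue at most $2\sqrt2$. Each $B_{i+1}$ is a two-fold cover of $B_i$.

Let $B$ be one of these graphs, and write $E(v)$ for the three edges at a vertex $v$. For $b\in\mathbb F_2^{V(B)}$, the *system* $(B,b)$ consists of the equations $\sum_{e\in E(v)}x_e=b_v$. The system $(B,0)$ is solvable. For a vertex $w$, the system $(B,\mathbf 1_w)$ is not, as its equations sum to $0=1$.

We use a standard variant $X(B,b)$ of the graphs of Cai et al. (1992). For each edge $e$ and $i\in\mathbb F_2$, it has a *bit node* $e^i$ with feature $e$, and a pendant neighbor $\hat e^i$ with feature $\hat e$. For each vertex $v$ and each $\alpha\in\mathbb F_2^{E(v)}$ with sum $b_v$, it has a node $(v,\alpha)$ with feature $v$, adjacent to the three nodes $e^{\alpha_e}$. If $B$ has $N$ vertices, then $X(B,b)$ has $10N$ nodes and maximum degree five.

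The next lemma is the usual argument for these graphs, included to fix the constants.

**Lemma 5.1.** *$X(B,0)\equiv_mX(B,\mathbf 1_w)$ for all $m\le N/72$.*

*Proof.* By the eigenvalue bound, a set $U$ of at most $N/2$ vertices has at least $(3-2\sqrt2)|U|/2$ outgoing edges. Since $(3-2\sqrt2)/4>1/24$, deleting a set $Z$ of at most $3m$ edges leaves a *large* component with more than $N/2$ vertices.

For $f\in\mathbb F_2^{E(B)}$, the *shift* by $f$ adds $f_e$ to the superscripts of $e^i,\hat e^i$ and adds $f|_{E(v)}$ to $\alpha$. It preserves features and adjacency. It sends the nodes over $v$ in the first graph onto those in the second whenever $(\partial f)_v:=\sum_{e\in E(v)}f_e$ equals $[v=w]$.

A pebble over an edge blocks that edge, and a pebble over a vertex $v$ blocks $E(v)$. Duplicator maintains an $f$ whose shift matches all pebbles and for which $\partial f=\mathbf 1_w+\mathbf 1_g$, where $g$ lies in the large component left by the blocked edges. Initially $f=0$ and $g=w$.

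After Spoiler lifts a pebble, let $Z$ be the set of blocked edges. For each vertex or edge $o$ of $B$, let $Z_o\supseteq Z$ also contain the edges that a pebble over $o$ would block. Choose $g_o$ in the large component of $B-Z_o$. Both $g$ and $g_o$ lie in the large component of $B-Z$. Let $f_o$ be $f$ plus the indicator of a path between them in $B-Z$.

Duplicator maps the nodes over $o$ by the shift $f_o$. This is a bijection, because a vertex $o$ is isolated in $B-Z_o$ and so differs from $g_o$. As $f_o$ agrees with $f$ on $Z$, the invariant holds wherever the pebble is placed. □

The same strategy works if both graphs receive additional edges determined by the endpoint features, or the same isolated nodes.

We use isolated nodes to keep networks from growing. If a layer would increase the number of nodes by $d$, we add $d$ *spare* nodes to the input, with a feature telling that layer to discard them. On other inputs, a layer that would increase the number of nodes acts as the identity. This preserves boundedness, since the report determines the number of supernodes.

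### 5.2 Edge-Based Pooling Reaches Logarithmic Dimension

**Theorem 5.2.** *Let $k\ge2$ and $(k-1)t\ge9$. There are graphs with $O(k2^t)$ nodes that are $\equiv_m$-equivalent for $m=\lfloor(k-1)t/216\rfloor$ and are separated by a linear network with a readout of width $k$. The network works over either semiring, uses only edge and singleton selection, has overlap at most $2^{t-1}$, and never increases the number of nodes.*

*Proof.* Let $B$ be the largest $B_i$ with at most $(k-1)t$ edges. Then $N>(k-1)t/3$. Partition its edges into $q\le k-1$ blocks of size at most $t$. In $X(B,0)$ and $X(B,\mathbf 1_w)$, join all bit nodes that belong to different edges of the same block. Lemma 5.1 gives the equivalence.

Process the blocks in parallel. In a block $\{e_1,e_2,\dots\}$, select the four edges between the bit nodes of $e_1$ and $e_2$. In the next layer, select all edges between these supernodes and the bit nodes of $e_3$, and continue in this way. Uninvolved nodes are retained. After at most $t-1$ layers, the block has one supernode for each assignment $\gamma$ to its edges, with footprint $\{e^{\gamma_e}\}_e$. The overlap is at most $2^{t-1}$, and $q2^t$ spare nodes suffice.

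The supernode for $\gamma$ is nonadjacent to $(v,\alpha)$ exactly when $\alpha_e=\gamma_e+1$ for all edges $e\in E(v)$ in its block. Consider
$$\exists x_1\cdots\exists x_q\ \bigwedge_{v\in V(B)}\exists y\,\Big(h_y=v\ \wedge\ \bigwedge_{i\le q}A_{x_iy}=0\Big),$$
where $x_i$ ranges over the supernodes of block $i$, recognized by their feature. This term has width $q+1\le k$. It holds exactly when the complement of some assignment solves the system, so it separates the two graphs. □

For $k=2$, the last term is computed by an MPNN with a global readout.

### 5.3 Self-Loops Multiply the Dimension

We now work over $\mathbb R$, with symmetric weights and $0/1$ selection matrices. The only rewiring is $A\mapsto A+I$. We show that one such step shrinks a system by a factor of $t$, using clusters over only $O(t)$ of its variables at a time.

Given nodes $e^0,e^1$, put $\Delta_e(u)=A_{ue^1}-A_{ue^0}$. A node $u$ **reads** 1 at $e$ if $\Delta_e(u)>0$, and reads 0 if $\Delta_e(u)<0$.

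**Definition 5.3** (Encoding). A weighted graph **encodes** $(B,b)$ if its nodes, apart from spare ones, are the $e^i$ and $(v,\alpha)$ with their features as above, and:

- $e^i$ reads $i$ at $e$, and $\Delta_f(e^i)=0$ for $f\ne e$;
- $(v,\alpha)$ reads $\alpha_e$ at each $e\in E(v)$.

Two observations will be used repeatedly. First, "$u$ and $u'$ read the same value at $e$" has width three. It says that there is a node $z$ with feature $e$ that both prefer, where $u$ prefers $z$ if $A_{uz}>A_{uz'}$ for some $z'$ with feature $e$. Second, if a layer retains $e^0$ and $e^1$, then every cluster $U$ satisfies
$$\Delta_e(U)=\sum_{u\in U}\Delta_e(u).\tag{3}$$

**Lemma 5.4** (Folding). *Let $\pi:B\to B'$ be a $t$-fold cover of simple cubic graphs, with $t\ge2$. There are four 3-bounded layers and one self-loop insertion that, for every $b$, turn an encoding of $(B,b)$ into an encoding of $(B',b')$, where $b'_{v'}=\sum_{v\in\pi^{-1}(v')}b_v$. They create $O(8^t|V(B')|)$ nodes.*

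*Proof.* All nodes are retained until Step 5, and each new family of supernodes gets its own feature.

**Step 1.** For each edge $e'$ of $B'$, select the transversals $T_\gamma=\{e^{\gamma_e}:e\in\pi^{-1}(e')\}$, where $\gamma\in\mathbb F_2^{\pi^{-1}(e')}$. By (3), $T_\gamma$ reads $\gamma$ on the edges over $e'$, and $\Delta_e(T_\gamma)=0$ for all other $e$. Let $S$ be the selection matrix and $A_1=S^\top AS$.

**Step 2.** Replace $A_1$ by $A_1+I$. This changes $\Delta_e$ only at $e^0$ and $e^1$, where it preserves the sign.

**Step 3.** For each $e'$, select the two clusters $e'^{\,i}=\{T_\gamma:\sum_e\gamma_e=i\}$, both with feature $e'$. They are the components of the relation "read different values at an even number of edges over $e'$", which has width three.

Let $\delta$ be the indicator vector of $e'^{\,1}$ minus that of $e'^{\,0}$. Since $t\ge2$, each old bit node lies in equally many even and odd $T_\gamma$. Therefore $S\delta=0$, and
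$$(A_1+I)\delta=\delta.\tag{4}$$
Every cluster $U$ of this layer thus has $\Delta_{e'}(U)=\mathbf 1_U^\top\delta$. So $e'^{\,i}$ reads $i$ at $e'$, each $T_\gamma$ over $e'$ reads $\sum_e\gamma_e$ there, and $\Delta_{e'}$ vanishes at all other nodes. Without the loops, the two parity clusters would have identical weights to every node.

**Step 4.** For each vertex $v'$ of $B'$, select two families of transversals. The nodes $W$ take one $T_\gamma$ for each edge in $E(v')$. The nodes $Q_\beta$, for $\beta\in\mathbb F_2^{E(v')}$, take the new bit nodes $e'^{\,\beta_{e'}}$.

By (3), the $8^t$ nodes $W$ read all assignments to the $3t$ old edges over $E(v')$. Each also reads, at the three new edges, the corresponding three sums. The node $Q_\beta$ reads $\beta$.

**Step 5.** Call $W$ *good* if, for every $v\in\pi^{-1}(v')$, some node with feature $v$ reads the same values as $W$ on $E(v)$. Retain $Q_\beta$ if some good $W$ belonging to $v'$ reads the same values on $E(v')$. Both conditions have width three. Also retain the new bit nodes and any remaining spare nodes, and discard everything else.

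The $3t$ edges over $E(v')$ are partitioned into the sets $E(v)$ with $v\in\pi^{-1}(v')$, and $\pi$ maps each of these bijectively onto $E(v')$. Thus $Q_\beta$ is retained exactly when $\beta$ is a sum of solutions of these $t$ equations, one for each $v$. Such a sum has parity $b'_{v'}$. Conversely, given $\beta$ of that parity, choose $t-1$ solutions arbitrarily. The last summand is then forced and has the right parity. The retained nodes therefore encode $(B',b')$. □

**Theorem 5.5.** *Let $k\ge3$ and $r\ge0$, and let $t\ge8$ be a power of two. There are simple graphs of maximum degree five with $O(8^tk\,t^{r+1})$ nodes that are $\equiv_m$-equivalent for*
$$m=\lfloor(k-1)t^{r+1}/216\rfloor$$
*and are separated by a network with $4r+2$ layers, $r$ self-loop insertions, and a readout of width $k$. Its layers are 3-bounded and never increase the number of nodes. The implied constant is absolute.*

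*Proof.* Let $B^*=B_i$ be the largest graph in the tower with at most $(k-1)t$ edges, and let $B=B_{i+r\log t}$. The number $N$ of vertices of $B$ satisfies
$$(k-1)t^{r+1}/3<N\le2(k-1)t^{r+1}/3.$$
Take $X(B,0)$ and $X(B,\mathbf 1_w)$, which are $\equiv_m$-equivalent by Lemma 5.1.

The first layer merges each $e^i$ with $\hat e^i$. This gives each bit node a loop of weight two and yields an encoding. Apply Lemma 5.4 a total of $r$ times. We obtain encodings of $(B^*,0)$ and $(B^*,\mathbf 1_{w^*})$, where $w^*$ is the image of $w$.

Partition $E(B^*)$ into $q\le k-1$ blocks of size at most $t$. In the last layer, retain these nodes and select the transversals of the bit nodes of each block. By (3), they read all assignments to the block. The readout asks for transversals $x_1,\dots,x_q$, one per block, such that for every $v$ some node with feature $v$ reads the same values as they do on $E(v)$. This has width at most $\max(q+1,3)\le k$ and holds exactly when the system is solvable.

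The sizes of the successive systems decrease geometrically, and the last layer creates at most $k2^t$ nodes. Hence $O(8^tN)$ spare nodes suffice. □

Let $D(n,k,r)$ be the least WL dimension that bounds, on $n$-node graphs, all networks with $k$-bounded layers and at most $r$ rewirings of width $k$ that never increase the number of nodes.

**Corollary 5.6.**

1. *For fixed $r$ and $3\le k\le\sqrt n$, we have $D(n,k,r)=\Theta(k\log^{r+1}n)$. For $r=0$, this also holds for $k=2$ and over either semiring.*
2. *For infinitely many $n$, some pair of $n$-node graphs of maximum degree five requires WL dimension $\Omega(n)$ and is separated by such a network with $k=3$ and $O(\log n)$ layers and self-loop insertions. For every fixed $k$, a linear network of $k$-bounded layers needs $2^{\Omega(n)}$ supernodes in some layer to separate this pair.*

*Proof.* For the first part, the upper bound is Theorem 4.2. For the lower bound, choose a power of two $t$ with $\frac1{16}\log n<t\le\frac18\log n$. The graphs of Theorems 5.2 and 5.5 then have $O(n^{7/8}\log^{r+1}n)$ nodes, and for large $n$ we pad them to $n$ nodes.

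For the second part, take $t=8$ and $k=3$ in Theorem 5.5. The number of nodes and the dimension $m$ are both $\Theta(8^r)$. By Theorem 3.1, a separating linear network of $k$-bounded layers must satisfy $(k+1)(\lfloor\log\rho\rfloor+1)+1>m$. □

## 6 Systematization of Pooling Operators

We now place common selections within these results. Throughout, they are interleaved with MPNN layers, use (1), and do not increase the number of nodes. The bounds hold at every depth, and we have not optimized their constants for individual operators.

**Overlapping edge-based pooling.** The selection in Theorem 4.4 of Lachi et al. (2025) is an edge selection. So is their operator XP if all edges of maximal score are selected. These networks are bounded by $(3\lfloor\log n\rfloor+4)$-WL. The bound persists when such layers are mixed with the soft assignments of DiffPool (Ying et al., 2018) or with attention-weighted neighborhood clusters, since both are 2-bounded by Proposition 2.4.

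**Component-based pooling.** ClusterPool (Snelleman et al., 2024) merges the components formed by edges whose score exceeds a threshold. It is 3-bounded and has disjoint clusters, so it is bounded by 5-WL. More generally, scores of width $k\ge3$ give the bound $k+2$.

**Motif-based pooling.** Selecting all copies of given motifs with at most $q\geq2$ nodes, such as short cycles or small cliques, is $q$-bounded. This gives dimension $O(q\log n)$.

**Deleting loops.** Loops are often removed after M-`CON`. For undirected graphs, this does not count as a rewiring if the clusters of each layer are disjoint, or are distinct connected sets. Indeed, a loop at $u$ matters off the diagonal only if two clusters share $u$. One of them then contains another neighbor of $u$, so they are adjacent anyway. We may therefore keep the loops and let the layers ignore them.

## 7 Conclusion

We bounded the expressivity of hierarchical pooling by that of its individual select and reduce steps, answering the question of Lachi et al. (2025) for deterministic, permutation-invariant operators. With the standard connect functions, arbitrarily many layers multiply the WL dimension by at most a logarithm of the overlap, and this is attained. Each rewiring can contribute one further factor of $\log n$. Adding self-loops between pooling layers can thus change which graphs a network of subexponential size is able to separate.

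The results have three limitations. Operators that break ties by node order or at random, including the original XP, fall outside Definition 2.3. The lower bounds are worst-case constructions, with many distinct features, spare nodes and networks tailored to the instances, so they make no claim about what training finds. Finally, the lower bound for $r\ge1$ uses real weights and $k\ge3$, and we leave the case $k=2$ open.
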